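\documentclass[letter,final]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\LCS}{LCS}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\mat}{mat}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{An Alphabet-Dependent Johnson Bound for Insertions and Deletions Near the Plotkin Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which list decoding radius is guaranteed by the minimum Levenshtein distance of a code over a fixed alphabet of size $q$. The Johnson-type radius of Hayashi and Yasunaga does not depend on $q$. We prove a bound that does, and that is exact as the relative distance tends to the Plotkin value $1-1/q$. Every code of relative distance at least $1-1/q-\eta$ has lists of size bounded in terms of $q$ and $\eta$ throughout the feasibility region of Guruswami, Haeupler and Shahrasbi, apart from a margin of width $O_q(\eta)$. They had reached this region by analyzing one particular family of codes. For small $\eta$, our bound exceeds the Hayashi--Yasunaga radius by a linear number of errors, except near the corners of the region. A lower bound shows that a margin of order $\eta$ is necessary. Codes with small $\eta$ have vanishing rate, and our constants are not explicit.
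\end{abstract}

\section{Introduction}\label{sec:intro}
Insertions and deletions model the loss of synchronization in communication and storage systems. Levenshtein~\cite{Lev} showed that unique decoding of such errors is governed by one parameter, the minimum Levenshtein distance $d$. For a code of length $n$, we call $d/2n$ the \emph{relative distance}. Among any $q+1$ words over $q$ letters, two share a most frequent letter. Hence a code with more than $q$ words has relative distance at most $1-1/q$, the \emph{Plotkin distance}.

A list decoder returns all codewords that could have produced the received word. In the Hamming metric, the Johnson bound~\cite{Joh} turns minimum distance into list decodability. Near the Plotkin distance it says that \emph{every} code of relative distance $1-1/q-\eta$ has bounded lists up to an error fraction $1-1/q-O(\sqrt\eta)$. Thus nearly optimal distance implies a nearly optimal list decoding radius.

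Wachter-Zeh~\cite{WZ} raised the corresponding question for the Levenshtein metric and proposed a bound that depends on $q$. Hayashi and Yasunaga~\cite{HY} found a gap in its proof. They proved instead that the list for $\epsilon$ insertions and $\delta<d/2$ deletions has polynomial size if
\begin{equation}\label{eq:HY}
\epsilon<\frac{(d/2-\delta)(n-\delta)}{n-d/2},
\end{equation}
and bounded size if \eqref{eq:HY} holds with a margin linear in $n$. The bounds of Liu, Tjuawinata and Xing~\cite{LTX} and of Yang~\cite{Yang} improve the list size but not this asymptotic radius. None of these three bounds depends on $q$. Yang showed that his bound is attained over very large alphabets, and noted that this does not settle the case of fixed $q$.

Guruswami, Haeupler and Shahrasbi~\cite{GHS} determined the error fractions that the \emph{best} $q$-ary codes can list-decode. This feasibility region is bounded by a polygonal line. Their main technical result is that the periodic words of Bukh and Ma~\cite{BM} have bounded lists inside it. These words have relative distance close to $1-1/q$. At that distance, \eqref{eq:HY} reaches the corners of the polygonal line but no other point of it.

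In this paper, we show that the distance alone accounts for the whole region. Every code of relative distance at least $1-1/q-\eta$ has bounded lists up to $O(\eta)$ from the polygonal line (Theorem~\ref{thm:main}), and a loss of order $\eta$ is unavoidable (Theorem~\ref{thm:lower}). This determines the Johnson radius for bounded lists at the Plotkin distance, for every $q$ and every mix of insertions and deletions. It also shows that \eqref{eq:HY} is not tight over any fixed alphabet.

For small $\eta$, such codes have vanishing rate~\cite{GHL}, and the content of the bound is that the list size does not grow with $n$. This is the property required of the inner codes in the concatenation scheme of~\cite{GHS}. We claim no improvement of \eqref{eq:HY} at distances that admit positive rate.

The proof shows that many words at nearly optimal distance must locally oscillate at different scales, and that a received word can share a scale with only few of them. Several ingredients have close relatives. The count in Lemma~\ref{lem:count} corresponds to the one that Hamai~\cite[Lemma~3.1]{Ham} obtains from two bounded walks in his proof that the binary zero-rate threshold is $\sqrt2-1$. We derive it from a different construction, which gives an inequality for each single alignment. Lemma~\ref{lem:sixteen} uses local moves of the kind introduced by Guruswami, He and Li~\cite{GHL}. Energy increments over scales, as in Lemma~\ref{lem:received}, are used for words in~\cite{APP,GHS}.

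Section~\ref{sec:prelim} fixes the notation and describes the feasibility region. Section~\ref{sec:johnson} proves the upper bound, and Section~\ref{sec:discussion} compares it with~\eqref{eq:HY}. Section~\ref{sec:lower} gives the lower bound.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
Words are over the alphabet $[1,q]$, where $q\ge2$. A \emph{factor} is a subsequence of consecutive letters. The \emph{imbalance} of a binary word is the absolute difference of its two letter counts. For a set $e$ of two letters, the \emph{$e$-projection} of a word is the binary word obtained by deleting all other letters.

We write $\LCS(\vec x,\vec y)$ for the length of a longest common subsequence. The Levenshtein distance of $\vec x$ and $\vec y$ is $|\vec x|+|\vec y|-2\LCS(\vec x,\vec y)$. For a code $\mathcal C\subseteq[1,q]^n$, the \emph{maximum list size} $\ell(\epsilon,\delta)$ is the largest number of codewords from which one word $\vec r$ can be obtained by at most $\epsilon$ insertions and at most $\delta$ deletions.

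As in~\cite{Ham}, we use that repeating every letter of two words $k$ times multiplies their $\LCS$ by exactly $k$. One inequality is clear. For the other, keep every $k$-th pair of a matching of the repeated words.

Constants in $O(\cdot)$ depend only on $q$. Logarithms are binary.

\subsection{The Feasibility Region}
In the coordinates $(\epsilon/n,\delta/n)$, the polygonal line of~\cite{GHS} has the corners
\begin{equation}\label{eq:corners}
\Big(\frac{i(i-1)}{q},\ \frac{q-i}{q}\Big),\qquad i\in[1,q].
\end{equation}
Its $i$-th edge lies on the line $\epsilon+2i\delta=i(2q-i-1)n/q$. For $k\in[1,q]$ and $X,R\ge0$, define
\[
\Phi_k(X,R)\triangleq\min\Big\{kX,\ \min_{0\le i<k}\frac{R+i(i+1)X}{2i+1}\Big\}.
\]
As a minimum of linear forms with coefficients between $0$ and $q$, this function is nondecreasing, superadditive and $q$-Lipschitz in each variable. Note that $\Phi_1(X,R)=\min\{X,R\}$.

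\begin{lemma}[Merging Inequality]\label{lem:merge}
Let $k=\sum_jk_j\le q$ and $X,\pi_j,N_j\ge0$. Then
\[
\sum_j\Phi_{k_j}(X,\pi_jN_j)\le\Phi_k\Big(X,\sum_j\pi_j\cdot\sum_jN_j\Big).
\]
\end{lemma}
\begin{IEEEproof}
By homogeneity, let $X=1$. Put $\varphi(u)=u^2+\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part. This is the piecewise linear interpolation of the squares, so $\Phi_k(1,R)=\min\{k,\varphi^{-1}(R)\}$. The function $\{u\}(1-\{u\})$ is subadditive, by concavity on $[0,1]$ and symmetry. Therefore
\[
\varphi(u+v)\le\varphi(u)+\varphi(v)+2uv\le\big(\sqrt{\varphi(u)}+\sqrt{\varphi(v)}\big)^2.
\]
For $u_j=\Phi_{k_j}(1,\pi_jN_j)$, we get $\sum_ju_j\le k$ and
\[
\varphi\Big(\sum_ju_j\Big)\le\Big(\sum_j\sqrt{\pi_jN_j}\Big)^2\le\sum_j\pi_j\cdot\sum_jN_j
\]
by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Johnson-like Upper Bound}\label{sec:johnson}

\begin{theorem}[Main Theorem]\label{thm:main}
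For every $q\ge2$ there is a constant $C$, and for every $\eta>0$ there is a number $\ell_0=\ell_0(q,\eta)$, with the following property. Let $\mathcal C\subseteq[1,q]^n$ have minimum Levenshtein distance $d\ge2(1-1/q-\eta)n$. Then, for every word $\vec r$ of any length $N$, all but at most $\ell_0$ codewords $\vec c$ satisfy
\begin{equation}\label{eq:main}
\LCS(\vec c,\vec r)\le\Phi_q(n/q,N)+C\eta n.
\end{equation}
In particular, $\ell(\epsilon,\delta)\le\ell_0$ whenever, for some $i\in[1,q-1]$,
\begin{equation}\label{eq:radius}
\epsilon+2i\delta<\Big(\frac{i(2q-i-1)}{q}-2qC\eta\Big)n.
\end{equation}
\end{theorem}

The second statement follows from the first. If $\vec r$ arises from $\vec c$ by $\epsilon'\le\epsilon$ insertions and $\delta'\le\delta$ deletions, then $N=n+\epsilon'-\delta'$ and $\LCS(\vec c,\vec r)\ge n-\delta'$. By~\eqref{eq:radius},
\[
(2i+1)\LCS(\vec c,\vec r)-N-i(i+1)n/q>2qC\eta n,
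\]
so $\vec c$ violates~\eqref{eq:main}.

The next two subsections concern binary words and will be applied to projections of codewords. The third treats the received word, and the fourth proves~\eqref{eq:main}.

\subsection{Pairings and Wildcards}
We measure the scales of a binary word by pairing its letters in stages $h=1,2,\dots$. In stage $h$, as long as possible, take the leftmost two unpaired, different letters at distance $h$ such that all letters between them are paired, and pair them.

Pairs are nested or disjoint, and no pair encloses an unpaired letter. When a pair at distance $h$ is formed, the two unpaired letters that become neighbors are at distance at least $h+2$. By induction, \emph{after stage $h$, any two different unpaired letters are at distance more than $h$}. The pairing is always carried out on the whole word, also when we look only at an interval.

\begin{lemma}[Median Stage]\label{lem:median}
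Let all runs of a binary word have length at least $k\ge24$. Let $I$ be an interval of length $b\ge k$ in which every factor has imbalance at most $\Delta\le b/1000$. Then there is a largest power of two $h$ such that at most half of $I$ is paired after stage $h$. It satisfies $k/24\le h\le3\Delta$, and at least $b/7$ letters of $I$ are paired after stage $h$.
\end{lemma}
We call $h$ the \emph{median stage} of $I$.

\begin{IEEEproof}
After any stage $h$, each run contains at most $2h$ paired letters. So $I$ contains at most $2h(b/k+2)\le6hb/k$ of them, which is at most $b/2$ for $h\le k/12$.

The unpaired letters of $I$ form at most $b/h+1$ maximal groups of equal letters. The factor spanned by a group is balanced apart from the group itself, so each group has size at most $\Delta$. If at least $b/2$ letters are unpaired, this gives $h\le3\Delta$.

For the median stage $h$, more than $b/2$ letters are paired after stage $2h$. The outermost pairs of that time which lie inside $I$ span disjoint intervals of length at most $3h$ and of total length at least $b/2-4h$. Such an interval is either completely paired after stage $h$, or it contains an innermost pair at distance more than $h$. That pair encloses at least $h$ letters which are paired after stage $h$. Hence at least $(b/2-4h)/3\ge b/7$ letters are paired after stage $h$.
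\end{IEEEproof}

Fix a stage. A factor is \emph{closed} if no pair has exactly one letter in it. The \emph{token word} of a closed factor keeps the unpaired letters and replaces each maximal block of $2k$ paired letters by $k$ wildcards $*$. Two tokens are \emph{compatible} if they are equal or one of them is a wildcard.

\begin{lemma}[Wildcards Can Be Realized]\label{lem:wild}
Let $\vec x$ and $\vec y$ be closed factors of two binary words after the same stage. Align a factor of the token word of $\vec x$, position by position, with an equally long factor of the token word of $\vec y$. Then the number of compatible positions is at most $\LCS(\vec x,\vec y)$.
\end{lemma}
\begin{IEEEproof}
Consider order-preserving matchings between the two token words in which, in each word, every wildcard between the first and the last used token is used. Matched tokens need not be compatible. The given alignment is such a matching. List the pairs of both words by nondecreasing distance, respecting the order of formation within each word. We undo them in reverse order and maintain such a matching without losing compatible positions. At the end no wildcards remain, and the compatible positions form a common subsequence.

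Suppose that the pair to be undone lies in $\vec x$ and has distance $2k+1$. Undoing it replaces $*^{k+1}$ by $a\,{*^k}\,b$ with $a\ne b$.

If one of these $k+1$ wildcards is unused, the matching does not continue on both sides of them. Move the used ones to the $k$ remaining wildcards, next to the side on which the matching continues, if any.

Otherwise, they have $k+1$ partners, which are consecutive among the used tokens of $\vec y$. Stage $2k$ is complete in $\vec y$, so any two different letters of its current token word have at least $k$ wildcards between them. If both letters occurred among the partners, these wildcards would be partners too, giving at least $k+2$ partners. So at most one letter occurs. Match the partners to $a\,{*^k}$ if this letter is $a$, and to ${*^k}\,b$ otherwise. All $k+1$ positions remain compatible, and the only new unused token is a letter.
\end{IEEEproof}

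For binary words $\vec x,\vec y$, let $\Lambda(s,t)$ be the $\LCS$ of their prefixes of lengths $s$ and $t$. An increment $\Lambda(s',t')-\Lambda(s,t)$ is at least the $\LCS$ of the factors on $(s,s']$ and $(t,t']$. For a set $Q$ of grid points, let $\mat(Q)$ count those with $x_s=y_t$, and put
\[
\slack(Q)\triangleq\sum_{(s,t)\in Q}\big(\Lambda(s,t)-\Lambda(s-1,t-1)\big)-\mat(Q).
\]
Every grid point contributes a nonnegative amount. For a rectangle $Q=I\times I'$ with $I=(s_0,s_1]$ and $I'=(t_0,t_1]$, let
\begin{align*}
H(t)&=\Lambda(s_1,t)-\Lambda(s_0,t),\\
V(s)&=\Lambda(s-1,t_1)-\Lambda(s-1,t_0).
\end{align*}
Telescoping gives
\begin{equation}\label{eq:slack}
\slack(Q)=\sum_{t\in I'}H(t)+\sum_{s\in I}V(s)-\mat(Q).
\end{equation}

\begin{lemma}[Pairs Force Slack]\label{lem:count}
Let $P\subseteq I$ and $P'\subseteq I'$ be the positions that are paired after stage $h\ge1$. Then
\begin{multline}\label{eq:count}
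\slack(Q)\ge\frac12\sum_{t\in P'}H(t)+\frac12\sum_{s\in P}V(s)-\frac{|P||P'|}{4}\\
-O\big(h(|I|+|I'|)\big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
If $I$ or $I'$ has length at most $2h$, the error term dominates. Otherwise, shorten both by at most $h$ at each end so that they become closed. This changes each term by at most the error term.

Let each wildcard occupy two consecutive positions. Let $u(i)$ and $v(j)$ be the positions at which the $i$-th token of $I$ and the $j$-th token of $I'$ end, with $u(0)=s_0$ and $v(0)=t_0$. Consider a diagonal of the token grid from $(i,j)$ to $(i',j')$. Its two factors become closed after an extension by at most $h$ at each end. By Lemma~\ref{lem:wild}, it contains at most
\[
\Lambda(u(i'),v(j'))-\Lambda(u(i),v(j))+4h
\]
compatible token pairs.

Now sum over all diagonals. The increments telescope to $\sum_jH(v(j))+\sum_iV(u(i-1))$. Since $H$ and $V$ are $1$-Lipschitz, this equals
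\[
\sum_{I'}H-\frac12\sum_{P'}H+\sum_IV-\frac12\sum_PV+O(|I|+|I'|).
\]
Each wildcard stands for one copy of each letter. So the total number of compatible token pairs is $\mat(Q)-|P||P'|/4$, because $\mat(Q)$ counts each pair of wildcards twice. Together with~\eqref{eq:slack}, this proves the claim.
\end{IEEEproof}

\subsection{The Shape of a Table with Small Slack}
We show that a table $\Lambda$ with small slack is nearly linear, apart from at most one crease parallel to the diagonal. Non-integer arguments of $\Lambda$ are rounded down.

\begin{lemma}[At Most One Crease]\label{lem:shape}
There is an absolute constant $K\ge1000$ with the following property. Let all runs of $\vec x$ and $\vec y$ have length at least $K$, and let $B\ge K$. Take intervals of radius $KB$ around a position $s_0$ of $\vec x$ and a position $t_0$ of $\vec y$. Suppose that all factors in them have imbalance at most $B/K$, and that their product has slack at most $B^2/K$. Then, on $[-3,3]^2$, the function
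\[
L(s,t)=\frac{\Lambda(s_0+sB,t_0+tB)-\Lambda(s_0,t_0)}{B}
\]
is within $10^{-8}$ of
\begin{equation}\label{eq:model}
\frac{s+t\pm(|s-t-c|-|c|)}{4}
\end{equation}
for some sign and some real number $c$.
\end{lemma}
\begin{IEEEproof}
Suppose not, and take counterexamples with $K\to\infty$. Let $h$ be the median stage of $(s_0,s_0+B]$ in $\vec x$. By Lemma~\ref{lem:median}, $h=o(B)$. Pass to a subsequence along which $L$ converges locally uniformly on $\mathbb R^2$, and the rescaled indicator functions of the letters paired after stage $h$ converge weakly. Call the limits $L$, $\xi$ (for $\vec x$) and $\upsilon$ (for $\vec y$). Then $0\le\xi,\upsilon\le1$ and
\begin{equation}\label{eq:mid}
\frac17\le\int_0^1\xi\le\frac12 .
\end{equation}

The limit $L$ is Lipschitz and nondecreasing in both variables. The slack tends to zero and the words are balanced, so \eqref{eq:slack} shows that $\partial_sL+\partial_tL$ has mean $1/2$ on every rectangle. Hence $L(s,t)=(s+t+f(s-t))/4$, where $f(0)=0$ and $g=f'$ satisfies $|g|\le1$. In the limit, \eqref{eq:count} says that the integral of
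\begin{multline*}
\tfrac12\upsilon(t)\,\partial_sL+\tfrac12\xi(s)\,\partial_tL-\tfrac14\xi(s)\upsilon(t)\\
=\tfrac18(1+g(s-t))\,\upsilon(t)(1-\xi(s))\\
+\tfrac18(1-g(s-t))\,\xi(s)(1-\upsilon(t))
\end{multline*}
over every rectangle is at most zero. Both terms on the right are nonnegative, so both vanish almost everywhere.

Let $A_\pm$ be the supports of the measures with densities $1\pm g$. These closed sets cover $\mathbb R$. Translation is continuous in $L^1_{\rm loc}$. Therefore, for each fixed $c$ and almost all $s$,
\begin{align*}
\upsilon(s-c)(1-\xi(s))&=0&&\text{if }c\in A_+,\\
\xi(s)(1-\upsilon(s-c))&=0&&\text{if }c\in A_-.
\end{align*}
If $A_+$ and $A_-$ are disjoint, one of them is empty. Then $L=s/2$ or $L=t/2$, which has the form~\eqref{eq:model} on $[-3,3]^2$ with $c=6$.

Otherwise, fix $c\in A_+\cap A_-$. Then $\xi(s)=\upsilon(s-c)$ is the indicator function of a set $S$. The numbers $u$ with $S+u\subseteq S$, up to null sets, form an additive semigroup. It contains $A_+-c$ and $c-A_-$, and thus an interval. If it contained numbers of both signs, it would be all of $\mathbb R$. Then $S$ would be null or have null complement, contradicting~\eqref{eq:mid}. So $A_+$ and $A_-$ lie on opposite sides of $c$. Hence $g=1$ on one side and $g=-1$ on the other, and $L$ again has the form~\eqref{eq:model}. This contradicts the choice of the counterexamples.
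\end{IEEEproof}

The next lemma will show that sixteen words cannot all have a crease of the same sign close to the diagonal.

\begin{lemma}[A Gain Among Sixteen Words]\label{lem:sixteen}
Let $B\ge60$. Take $16$ binary words of length at least $3B$ in which all factors have imbalance at most $B/30$. Then they have prefixes $\vec z_1,\dots,\vec z_{16}$ of length at most $3B$ with
\begin{equation}\label{eq:gain}
\sum_{i<j}\Big(\LCS(\vec z_i,\vec z_j)-\frac{|\vec z_i|+|\vec z_j|}{4}\Big)\ge\frac{B}{40}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Extend the words indefinitely by alternating letters. All imbalances are then at most $B/20$. We find an integer $m\in[1,B/2]$ and prefixes of length at most $3m$ for which the sum in~\eqref{eq:gain} is at least $m/20$. The lemma follows by repeating this on the remaining suffixes until the values of $m$ first add up to at least $B/2$.

For $m\ge1$, let $2m-\alpha_i(m)$ be the length of the shortest prefix of word $i$ with $m$ copies of some letter. Call this letter \emph{leading}. The imbalance of this \emph{short prefix} is $\alpha_i(m)$. Choose the largest $m$ such that $A\triangleq\max_i\alpha_i(m)\ge m/10$. It exists and is at most $B/2$, since $\alpha_i(1)=1$ and $\alpha_i(m)\le B/20$. Write $\alpha_i=\alpha_i(m)$, and let $\alpha$ be the second smallest of these numbers.

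The \emph{long prefix} of word $i$ is the shortest one with $m$ copies of both letters. It has length $2m+\beta_i$ and contains $m+\beta_i$ leading letters. If $\beta_i>0$, then $\alpha_i(m+\beta_i)>\beta_i$. By the maximality of $m$, we have $9\beta_i<m\le10A$ in all cases.

\emph{Case 1: $\alpha\le0.4A$.} Take all short prefixes. Two of them have a common subsequence of length $m$ if their leading letters agree, and of length $m-\min\{\alpha_i,\alpha_j\}$ otherwise. Let $l(z)$ be the number of $i$ with $\alpha_i>z$. At most $l(z)^2/4$ pairs among them have different leading letters. So the sum is at least
\[
\int_0^A\frac{l(z)(15-l(z))}{4}\,dz\ge\frac72(A-\alpha)-4\alpha\ge\frac A2,
\]
because $1\le l(z)\le14$ for $\alpha\le z<A$.

\emph{Case 2: $\alpha>0.4A$.} Let $G$ be the set of words with the more common leading letter, so that $|G|\ge8$. Take short prefixes in $G$ and long prefixes outside $G$. All of them contain $m$ copies of that letter. Two prefixes outside $G$ share $m+\min\{\beta_i,\beta_j\}$ copies of the other letter. Let $l(z)$ now count the $i\notin G$ with $\beta_i>z$. The sum is at least
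\[
\frac{15}{4}\sum_{i\in G}\alpha_i-\int_0^{10A/9}\Big(\frac{15\,l(z)}{4}-\binom{l(z)}{2}\Big)dz .
\]
The integrand is at most $9$, and $\sum_{i\in G}\alpha_i\ge7\alpha$. Hence the sum is at least $10.5A-10A=A/2$.

In both cases, $A/2\ge m/20$.
\end{IEEEproof}

\subsection{A Received Word Without Common Scales}
For a power of two $\sigma$, cut a word $\vec r$ of length $N$ into blocks of length $\sigma$, of which the last may be shorter. Let $\pi(D)$ be the letter distribution of a block $D$, and put
\[
E(\sigma)\triangleq\sum_D|D|\,\|\pi(D)\|_2^2\in[0,N].
\]
For $\sigma\le\sigma'$, with $D'$ the $\sigma'$-block that contains $D$,
\begin{equation}\label{eq:energy}
E(\sigma)-E(\sigma')=\sum_D|D|\,\|\pi(D)-\pi(D')\|_2^2\ge0 .
\end{equation}

\begin{lemma}[No Common Scales]\label{lem:received}
Let $\vec x$ be a factor of length $n$ of a $q$-ary word, let $\theta>0$, and let $Z\ge\max\{4,1/\theta\}$ be a power of two. Suppose that for each set $e$ of two letters there are powers of two $Z\le h_e^-\le h_e^+\le\theta n$ such that:
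\begin{itemize}
\item in the $e$-projection, at most $\theta n$ letters of $\vec x$ are paired after stage $h_e^-$, and at most $\theta n$ are unpaired after stage $h_e^+$;
\item $E(h_e^-/Z)-E(Zh_e^+)\le\theta^2n$.
\end{itemize}
Then $\LCS(\vec x,\vec r)\le\Phi_q(n/q,N)+O(\theta n)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\theta$ is small. We may also assume $N<qn$, since otherwise $\Phi_q(n/q,N)=n$.

View a longest common subsequence as a monotone lattice path. For a power of two $\sigma$, cut the path whenever one of its coordinates first reaches a multiple of $\sigma$. This gives at most $1+(n+N)/\sigma$ \emph{$\sigma$-pieces}, and these partitions are nested. For a piece $U$ and a set $S$ of letters, let $X_S(U)$ and $R_S(U)$ count the letters from $S$ in its factors of $\vec x$ and $\vec r$. Let $N(U)$ be the length of its factor of $\vec r$.

Let $e=\{a,b\}$. After stage $h_e^+$, at most $2h_e^+$ letters of a piece are paired with letters outside it. After stage $h_e^-$, the unpaired letters in a factor of length at most $h_e^-$ are all equal. Summing over the $\sigma$-pieces, we obtain
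\begin{align}
\sum_U|X_a(U)-X_b(U)|&=O(\theta n)&&\text{if }\sigma\ge Zh_e^+,\label{eq:mixed}\\
\sum_U\min\{X_a(U),X_b(U)\}&\le\theta n&&\text{if }\sigma\le h_e^-.\label{eq:apart}
\end{align}
In particular, every letter occurs $n/q+O(\theta n)$ times in $\vec x$.

Call $\sigma$ \emph{free} if, for every $e$, one of these two cases applies. For a free $\sigma$, write $a\sim b$ if $a=b$ or the first case applies. This is an equivalence relation. Indeed, $a\sim b\sim c$ and $a\not\sim c$ would imply, by \eqref{eq:mixed} and~\eqref{eq:apart}, that $a$ occurs only $O(\theta n)$ times. Summing over its classes $S$, define
\[
W(\sigma)\triangleq\sum_U\sum_S\Phi_{|S|}\big(X_S(U)/|S|,\,R_S(U)\big).
\]
For $\sigma=1$ the classes are single letters, so $\LCS(\vec x,\vec r)\le W(1)$. For large $\sigma$ there is one piece and one class, so $W(\sigma)=\Phi_q(n/q,N)$.

Let $\sigma<\sigma'$ be consecutive free values. If $\sigma'=2\sigma$, the classes agree, and $W(\sigma)\le W(\sigma')$ by superadditivity. Otherwise, $[\sigma,\sigma']$ is a union of intervals $[h_e^-,Zh_e^+]$. This happens at most $\binom q2$ times, so it suffices to prove $W(\sigma)\le W(\sigma')+O(\theta n)$ in this case.

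Here $\sigma\le n$ and $E(\sigma/Z)-E(\sigma')=O(\theta^2n)$. For a piece $U$, let $\pi_S(U)$ be the frequency of $S$ in the $\sigma'$-block of $\vec r$ that contains it. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:homog}
\sum_U|R_S(U)-\pi_S(U)N(U)|=O(\theta n),
\end{equation}
both for the $\sigma$-pieces and for the $\sigma'$-pieces. The incomplete $(\sigma/Z)$-blocks at the ends of the pieces contribute only $O(n/Z)$.

Assign each $\sigma$-piece to the class of a most frequent letter in its factor of $\vec x$. By~\eqref{eq:apart}, all other classes together contribute $O(\theta n)$ to $W(\sigma)$. For a $\sigma'$-piece $U'$, let $N_S(U')$ be the sum of $N(U)$ over the $\sigma$-pieces $U\subseteq U'$ assigned to $S$. By \eqref{eq:homog} and superadditivity,
\[
W(\sigma)\le\sum_{U',S}\Phi_{|S|}\Big(\frac{X_S(U')}{|S|},\pi_S(U')N_S(U')\Big)+O(\theta n).
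\]
Each class $S$ for $\sigma$ lies in a class $S'$ for $\sigma'$. By~\eqref{eq:mixed}, we may replace $X_S(U')/|S|$ by $X_{S'}(U')/|S'|$ at a total cost of $O(\theta n)$. Since $\sum_SN_S(U')=N(U')$, Lemma~\ref{lem:merge} bounds the sum over all $S\subseteq S'$ by
\[
\Phi_{|S'|}\big(X_{S'}(U')/|S'|,\ \pi_{S'}(U')N(U')\big).
\]
A second use of~\eqref{eq:homog} gives $W(\sigma)\le W(\sigma')+O(\theta n)$.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Distinct codewords satisfy
\begin{equation}\label{eq:dist}
\LCS(\vec c,\vec c')\le(1/q+\eta)n.
\end{equation}
We may assume that $\eta$ is small and $N<qn$, since otherwise \eqref{eq:main} is trivial for large $C$. We show that every set of codewords that is large enough in terms of $q$ and $\eta$ contains a word satisfying~\eqref{eq:main}.

\emph{Step 1: Records.}
Put $M=\lceil1/\eta\rceil$ and $M'=10^5M^2$. Let $Z$ be the smallest power of two with $Z\ge4/\eta$. Repeat each letter of all words, including $\vec r$, $k$ times, where $k$ is a sufficiently large multiple of $M'^2$. This affects neither \eqref{eq:dist} nor~\eqref{eq:main}. Cut $[1,n]$ into $M$ \emph{windows} of length $B=n/M\le\eta n$. Cut each window into $10^5$ equal \emph{segments}, and each segment into $M$ equal \emph{cells}.

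For each codeword, fix a longest common subsequence with $\vec r$. Let $\mu(s)$ be the number of its matches among the first $s$ letters of the codeword. Let $\rho(s)$ be the position in $\vec r$ of the last of them, or $0$ if there is none. At each cell boundary $s$, record $\mu(s)$, $\rho(s)$ and the $q$ letter counts of the prefix, rounded down to multiples of $n/M'^2$. The number of possible records is bounded in terms of $q$ and $\eta$. So we may assume that all our codewords have the same record.

Match a most frequent letter in each cell. By~\eqref{eq:dist}, the largest letter counts of the cells of a codeword add up to at most $(1/q+\eta)n+2n/M'$. Therefore, in each codeword,
\begin{equation}\label{eq:balanced}
\sum_{\text{cells }D}\ \sum_{a}\Big|X_a(D)-\frac{|D|}{q}\Big|=O(\eta n).
\end{equation}

\emph{Step 2: Defects.}
Let $J_w$ be the interval of radius $2KB$ around the left end of window $w$, with $K$ from Lemma~\ref{lem:shape}. For two codewords, define the \emph{defect} $\omega_w$ as the smallest positive multiple of $\eta$ such that:
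\begin{itemize}
\item in both words, every factor $D$ within $J_w$ satisfies $|X_a(D)-|D|/q|\le\omega_wB$ for all $a$;
\item for every $e$, the rectangle corresponding to $J_w\times J_w$ in the table of the two $e$-projections has slack at most $\omega_wB^2$.
\end{itemize}
For the $O(1)$ windows with $J_w\not\subseteq[1,n]$, put $\omega_w=1$. In all cases $\omega_w=O(1)$. We claim that
\begin{equation}\label{eq:defect}
\sum_w\omega_wB=O(\eta n).
\end{equation}
For the first condition, this follows from~\eqref{eq:balanced}, because the intervals $J_w$ have bounded overlap and cells have length at most $\eta B$.

For the second, the records agree, so all the rectangles lie in a band $|s-t|\le F$ with $B\le F=O(B)$. They have bounded overlap. By~\eqref{eq:dist}, the increments of $\Lambda$ along each diagonal of the band add up to at most $(1/q+\eta)n$. By~\eqref{eq:balanced}, both projections have length $2n/q+O(\eta n)$, and the imbalances of all their factors of length $2F+1$ add up to $O(\eta nF)$. Counting column by column, the band therefore contains at least $(2F+1)(n/q-O(\eta n))$ points with equal letters. Its slack is thus $O(\eta nB)$, which proves~\eqref{eq:defect}.

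\emph{Step 3: Excluding creases.}
Call $w$ \emph{good} if $\omega_w$ is below a sufficiently small constant that depends only on $q$. For a good window and each $e$, Lemma~\ref{lem:shape} applies to the two $e$-projections. We use the scale $B'=2B/q$ and the base points that correspond to the left end of the window. Fix one function~\eqref{eq:model} provided by the lemma. There are four \emph{types}:
\begin{itemize}
\item $|c|\le10^{-4}$, with either sign;
\item $|c|>10^{-4}$, in which case \eqref{eq:model} equals either $s/2$ or $t/2$ throughout the strip $|s-t|\le10^{-4}$.
\end{itemize}

Order the codewords. Color each pair of them by all its defects and types. The number of colors is bounded in terms of $q$ and $\eta$. By Ramsey's theorem, we find $\vec c_1,\dots,\vec c_T$ whose pairs all have the same color, where
\[
T=16+\lceil q^3(2\log Z+3)/\eta^2\rceil .
\]

The first two types do not occur among these words. For the minus sign, $L(s,t)\le(s+t)/4+10^{-4}$. So each of the $120$ terms in~\eqref{eq:gain}, for factors that start at the base points, is at most $10^{-4}B'$. This contradicts Lemma~\ref{lem:sixteen}. For the plus sign, $-L(-s,-t)\le(s+t)/4+10^{-4}$. We get the same contradiction by reading the words backwards from the base points.

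\emph{Step 4: Separating the scales.}
Fix a segment $J$ in a good window, write $\omega=\omega_w$, and fix $e$. After reversing the order of the codewords if necessary, the type is $s/2$. Put $b=2|J|/q=10^{-5}B'$. In each projection, $J$ corresponds to an interval of length $b(1+O(\omega))$ whose factors have imbalance $O(\omega b)$. Let $h_j$ be the median stage of this interval for $\vec c_j$. By Lemma~\ref{lem:median} and the choice of $k$, we have $Z\le h_j=O(\omega b)$.

Let $Q=I\times I'$ be the corresponding rectangle for $\vec c_j$ and $\vec c_{j+1}$. Since the type is $s/2$,
\[
H(t)\ge0.49\,b\qquad\text{and}\qquad0\le V(s)\le0.01\,b
\]
on $Q$. For $h\in\{h_j,h_{j+1}\}$, let $p$ and $p'$ be the fractions of $I$ and $I'$ that are paired after stage $h$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:local}
\frac12\sum_{P'}H+\frac12\sum_PV-\frac{pp'b^2}{4}\le O(\omega b^2).
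\end{equation}

For $h=h_j$, we have $p\le1/2$. The lower bound on $H$ then yields $p'(0.245-0.125)\le O(\omega)$, so $p'=O(\omega)$.

For $h=h_{j+1}$, we have $p'\ge1/7$. The slack of row $t$ of $Q$ is at least $H(t)-b/2-O(\omega b)$. Hence
\begin{align*}
\sum_{I'\setminus P'}H&\le\frac{(1-p')b^2}{2}+O(\omega b^2),\\
\sum_{I\setminus P}V&\le0.01(1-p)b^2+O(\omega b^2).
\end{align*}
Moreover, $\sum_{I'}H+\sum_IV\ge\mat(Q)\ge b^2/2-O(\omega b^2)$. Substituting into~\eqref{eq:local} gives
\[
(1-p)\Big(\frac{p'}{4}-0.005\Big)\le O(\omega),
\]
so $1-p=O(\omega)$. In particular $p>1/2$, and thus $h_j<h_{j+1}$.

To summarize, $h_1<\dots<h_T$ are powers of two. For $1<j<T$, only $O(\omega|J|)$ letters of $\vec c_j$ in $J$ are paired after stage $h_{j-1}$, and only $O(\omega|J|)$ are unpaired after stage $h_{j+1}$.

\emph{Step 5: The received word.}
Let $\mu$ and $\rho$ now refer to $\vec c_1$. For a segment $J=(s,s']$, let $\vec r_J$ be the factor of $\vec r$ on $(\rho(s),\rho(s')]$. We claim that
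\begin{equation}\label{eq:segment}
\mu(s')-\mu(s)\le\Phi_q(|J|/q,|\vec r_J|)+O(\omega_w|J|),
\end{equation}
where $w$ is the window containing $J$. This is trivial if $w$ is not good or if $|\vec r_J|\ge q|J|$.

Otherwise, let $E$ refer to $\vec r_J$. For each $e$, the numbers $h_j$ of Step~4 are distinct powers of two. So every interval $[\sigma,2\sigma]$ lies in at most $2\log Z+3$ of the intervals $[h_{j-1}/Z,Zh_{j+1}]$. The sum of
\[
E(h_{j-1}/Z)-E(Zh_{j+1})
\]
over all $e$ and all $1<j<T$ is therefore at most $q^3(2\log Z+3)|J|$. By the choice of $T$, there is one codeword for which this difference is at most $\eta^2|J|$ for every $e$.

Lemma~\ref{lem:received} applies to its factor on $J$ and to $\vec r_J$, with $\eta\le\theta=O(\omega_w)$. Because the records agree, these two words have a common subsequence of length $\mu(s')-\mu(s)-O(n/M'^2)$. Since $n/M'^2\le\eta|J|$, this proves~\eqref{eq:segment}.

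Finally, sum \eqref{eq:segment} over all segments. By the superadditivity and monotonicity of $\Phi_q$ and by~\eqref{eq:defect},
\[
\LCS(\vec c_1,\vec r)\le\Phi_q(n/q,N)+O(\eta n).
\]
\end{IEEEproof}

\section{Discussion of the Johnson-like Bound}\label{sec:discussion}
\subsection{Illustration}
Put $u=q(1-\delta/n)\in(1,q]$ and let $\eta\to0$. Condition~\eqref{eq:HY} becomes $\epsilon/n<u(u-1)/q$, whereas Theorem~\ref{thm:main} allows
\[
\frac{\epsilon}{n}<\frac{u(u-1)+\{u\}(1-\{u\})}{q}.
\]
The additional term is positive unless $u$ is an integer. Table~\ref{tab:radii} shows some values.

\begin{table}[ht]
\centering
\caption{Tolerable fraction of insertions as the relative distance tends to $1-1/q$}
\label{tab:radii}
\begin{tabular}{cccc}
\toprule
$q$ & $\delta/n$ & Bound \eqref{eq:HY} & Theorem~\ref{thm:main} (optimal)\\
\midrule
$2$ & $1/4$ & $3/8$ & $1/2$\\
$2$ & $3/8$ & $5/32$ & $1/4$\\
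$4$ & $3/8$ & $15/16$ & $1$\\
$4$ & $5/8$ & $3/16$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

The constant $C$ depends on the compactness argument in Lemma~\ref{lem:shape}, and $\ell_0$ involves a Ramsey number. We therefore do not give a numerical range of $\eta$ in which \eqref{eq:radius} is better than~\eqref{eq:HY}.

\subsection{Binary Codes}
\begin{example}[Binary Johnson Bound]
There is an absolute constant $C'$ such that every binary code of relative distance at least $1/2-\eta$ has lists of size bounded in terms of $\eta$ whenever
\[
\epsilon+2\delta<(1-C'\eta)n .
\]
By Theorem~\ref{thm:lower}, this is false for $C'<1$. The loss is thus linear in $\eta$, while it has order $\sqrt\eta$ in the Hamming metric.
\end{example}

\subsection{Only Deletions or Only Insertions}
These two cases are the corners $i=1$ and $i=q$ of~\eqref{eq:corners}. There, \eqref{eq:HY} is already optimal in the limit $\eta\to0$. At the Plotkin distance, the alphabet therefore helps only when both kinds of errors occur.

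The case of deletions also shows that the alphabet-dependent formula proposed in~\cite[Theorem~1]{WZ} cannot be kept. For $q=2$, $d\ge0.98n$ and $0.495n$ deletions, it would bound the list size by $5$. Theorem~\ref{thm:lower} with $\eta=1/100$ gives arbitrarily large lists for these parameters.

\section{A Lower Bound on the List Size}\label{sec:lower}
We finish by showing that the margin in Theorem~\ref{thm:main} has the right order along the entire polygonal line. The construction adds a common prefix to the words of~\cite{BM} and uses the error patterns of~\cite{GHS}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(\epsilon_0,\delta_0)$ be a rational point on the polygonal line through~\eqref{eq:corners}, let $\eta\in(0,1)$ be rational, and let $T\ge2$. For infinitely many $n$, there is a code $\mathcal C\subseteq[1,q]^n$ of minimum Levenshtein distance at least $2(1-1/q-\eta)n$ with
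\[
\ell\big((1-\eta)\epsilon_0n,\ (1-\eta)\delta_0n\big)\ge T .
\]
\end{theorem}
\begin{IEEEproof}
Let $A\ge q/\eta$ be an integer, and put $n'=(1-\eta)n$. For $j\in[1,T]$, let $\vec x_j$ be the word of length $n'$ that cycles through the alphabet in runs of length $A^j$. We choose $n$ so that $n'$ and the lengths $n_i,n_{i+1}$ below are multiples of $qA^T$.

A factor of $\vec x_j$ of length $t$ contains at most $t/q+A^j$ copies of any letter. For $j<j'$, split a common subsequence according to the $n'/A^{j'}$ runs of $\vec x_{j'}$. This gives $\LCS(\vec x_j,\vec x_{j'})\le n'/q+n'/A$.

Let $\mathcal C$ consist of the words $\vec u\vec x_j$, where $\vec u$ is a fixed word of length $\eta n$. A common prefix adds exactly its length to the $\LCS$. So distinct codewords have $\LCS$ at most
\[
\eta n+n'/q+n'/A\le(1/q+\eta)n .
\]

Write $(\epsilon_0,\delta_0)$ as a convex combination of the corners $i$ and $i+1$. Cut each $\vec x_j$ into two parts of lengths $n_i$ and $n_{i+1}$ in the same proportion. For $k\in\{i,i+1\}$, delete from the part of length $n_k$ its $(q-k)n_k/q$ letters larger than $k$. The rest is a subsequence of $(12\cdots k)^{kn_k/q}$, which it reaches by $k(k-1)n_k/q$ insertions. All $T$ codewords thus produce the same received word, with $\epsilon_0n'$ insertions and $\delta_0n'$ deletions.
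\end{IEEEproof}

On the $i$-th edge, these errors satisfy
\[
\epsilon+2i\delta=(1-\eta)\frac{i(2q-i-1)}{q}\,n\le\Big(\frac{i(2q-i-1)}{q}-\eta\Big)n .
\]
Hence the coefficient $2qC$ in~\eqref{eq:radius} cannot be replaced by any number smaller than $1$.

\end{document}
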